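# Output Regulation of Redundant Nonlinear Systems under Incommensurate Frequencies: A Topological Obstruction and Almost-Everywhere Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based regulators aim at a small error and a unique almost periodic steady state. We ask when these aims are compatible. The exosystem is harmonic with fixed amplitudes, and the zero-error states form a compact, connected, regular manifold at each phase. With two incommensurate frequencies the aims can conflict for a topological reason, even for $\dot x=u$ with a quadratic output. For fully actuated plants we characterize the conflict. We also show that the least residual energy of a steady state that is $L$-Lipschitz in the phase has exact order $L^{-k}$, where $k$ is the dimension in which the obstruction first appears.

The main result removes the obstruction by requiring convergence only almost everywhere. Suppose that the plant has relative degree one and that its spare inputs are bracket generating on the zero-error manifolds. Then a model-based static feedback of the state and the exosignal achieves exact regulation near these manifolds. Almost every trajectory there converges, at any prescribed exponential rate, to a single steady state. This steady state is a measurable solution of the regulator equations and is Besicovitch almost periodic. The feedback is continuous for all incommensurate frequencies, and $C^\infty$ if one frequency ratio is a Brjuno number. A randomized version achieves approximate regulation under small model errors.

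## I. Introduction

Nonlinear output regulation is built around a steady state determined by the exosignal. The classical theory obtains it from the regulator equations [2], [3]. Convergence-based design obtains it by making all trajectories approach one another [4], a property that can be enforced from data [5], [6].

Li, Liu, Wang and Xie [1] extended the data-driven approach to incommensurate frequencies. Their contractive closed loop has a unique almost periodic steady state. Prescribed Fourier–Bohr coefficients of the error vanish, and a residual remains. Entrainment to small almost periodic inputs has since been established under weaker stability assumptions [7].

Is this residual only the price of not solving the regulator equations? For a class of minimum-phase plants with periodic exosignals, adding oscillators makes it arbitrarily small [8]. The impossibility result in [9] concerns robustness to unstructured perturbations and does not apply to a known plant.

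Incommensurate frequencies create a different obstacle. The phases fill a torus, and a contractive steady state selects a plant state continuously over that torus. A redundant plant has many zero-error states at each phase, and a continuous selection may not exist. Related obstructions are known in inverse kinematics [10], [11] and in two-frequency quantum driving [12]. The error can still be zeroed by inversion, but the steady state is then in general a set, as in [13], and Fourier–Bohr analysis can fail completely.

We therefore ask whether exact regulation can coexist with a single steady state that has a Fourier–Bohr expansion. There are three contributions. All assume compact, connected, regular zero-error manifolds.

- For relative-degree-one plants with bracket-generating spare inputs, the answer is yes for almost every initial condition near these manifolds, whatever their topology (Theorem 1). The key is a quasi-periodic dither that keeps almost every orbit out of a small set most of the time.
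- For fully actuated plants, we give a necessary and sufficient condition for a Bohr almost periodic zero-error trajectory. When it fails, every controller with such a steady state has a peak error above a fixed positive constant (Theorem 2).
- For the same plants, we find the exact order of the residual energy that contractive frequency-selective regulation must leave, in terms of the Lipschitz constant of the steady state (Theorem 3).

The constructions use a model and measure the exosignal. The lower bounds do not depend on what the controller knows.

Section II formulates the problem, Section III proves the results, Section IV gives an example, and Section V concludes.

*Notation.* The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized Lebesgue measure. Smooth means $C^\infty$. We write $h_x,h_\theta$ for partial Jacobians, $A^+$ for the pseudoinverse, $\operatorname{Lip}$ for the Euclidean Lipschitz constant, and $\exp(W)$ for the time-one map of a vector field $W$. A vector field on a bundle is *vertical* if it is tangent to the fibers.

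## II. Preliminaries and Problem Formulation

### A. Almost Periodic Functions

Write $\mathcal M\{\phi\}=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\phi(t)\,dt$.

**Definition 1.** A function on $\mathbb R$ is *Bohr almost periodic* if it is a uniform limit of trigonometric polynomials. It is *Besicovitch almost periodic* if it is a limit of trigonometric polynomials in the seminorm $\big(\limsup_T\frac1{2T}\int_{-T}^T\|\cdot\|^2\big)^{1/2}$.

The first notion is equivalent to the one used in [1]. In both classes the Fourier–Bohr coefficients exist and satisfy Parseval's identity [14].

Let $\sigma\in\mathbb R^d$ have rationally independent entries, so that $\theta+\sigma t$ is dense and equidistributed in $\mathbb T^d$. If $\mathbf x$ is continuous on $\mathbb T^d$, then $\mathbf x(\theta+\sigma t)$ is Bohr almost periodic.

If $\mathbf x$ is only bounded and measurable, this signal is Besicovitch almost periodic for almost every $\theta$, with frequencies in $\{j\cdot\sigma:j\in\mathbb Z^d\}$. To see this, apply Birkhoff's theorem to $\|\mathbf x-S_N\|^2$, where the $S_N$ are the partial Fourier sums of $\mathbf x$.

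### B. Problem Formulation

As in [1], let $\dot v=Sv$, where $S$ has semisimple eigenvalues on the imaginary axis. Fix a nonconstant exosignal. Its orbit closure is a torus, on which $v=v(\theta)$ and $\dot\theta=\sigma$. The entries $\sigma_1,\dots,\sigma_d$ are positive and rationally independent. The exosignal is periodic exactly when $d=1$.

Consider the smooth system

$$\dot\theta=\sigma,\qquad \dot x=f(\theta,x)+g(\theta,x)u,\qquad e=h(\theta,x),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $e\in\mathbb R^p$ and $p<n$. The plants of [1] with smooth dictionaries have this form. We call (1) *fully actuated* if $g$ has rank $n$ everywhere. The regulator equations are

$$\frac{\partial\mathbf x}{\partial\theta}\sigma=f(\theta,\mathbf x)+g(\theta,\mathbf x)\mathbf u,\qquad h(\theta,\mathbf x)=0.\tag{2}$$

A *measurable solution* of (2) is a bounded measurable pair $(\mathbf x,\mathbf u)$ such that, for almost every $\theta$, the signal $(\mathbf x,\mathbf u)(\theta+\sigma t)$ is a zero-error trajectory of (1) on $\mathbb R$.

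**Assumption 1.** For some $\varepsilon>0$, the set $\mathcal N=\{(\theta,x):\|h\|\le\varepsilon\}$ is compact, and $h_x$ has rank $p$ on it. Each set $Z_\theta=\{x:h(\theta,x)=0\}$ is nonempty and connected.

By Ehresmann's theorem, $Z=h^{-1}(0)$ is then a compact smooth fiber bundle over $\mathbb T^d$ with fibers $Z_\theta$. Put $\mathcal N_0=\{\|h\|<\varepsilon\}$.

**Assumption 2.** The matrix $D=h_xg$ has rank $p$ on $\mathcal N$. The columns $V_1,\dots,V_m$ of $g(I-D^+D)$, together with their iterated Lie brackets in $x$, span every tangent space of every $Z_\theta$.

The $V_i$ are the directions of the spare inputs, which do not affect the error. For a fully actuated plant, Assumption 2 follows from Assumption 1.

**Problem 1.** Find a static feedback $u(\theta,x)$ on $\mathcal N_0$ such that:

1. all trajectories are bounded and $e\to0$;
2. almost all trajectories converge to one steady state determined by the phase;
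3. this steady state has a Fourier–Bohr expansion satisfying Parseval's identity.

Determine also what is lost if the steady state must be Bohr almost periodic.

## III. Regulator Design and Analysis

### A. Regulator Structure and Closed-Loop System

Take $(\theta,x)\in\mathcal N_0$ with error $e$. Hold $\theta$ and $e$ fixed and solve $x'=-h_x^+e$ for unit time. The value of $h$ moves linearly to zero, so the solution ends at a point $\zeta\in Z$ with the same phase. Reversing this equation shows that

$$(\theta,x)\longmapsto(\zeta,e)\tag{3}$$

is a diffeomorphism from $\mathcal N_0$ onto $Z\times\{\|e\|<\varepsilon\}$. Only Assumption 1 is needed here.

Under Assumption 2 we use the regulator

$$u=-D^+(\lambda h+h_xf+h_\theta\sigma)+(I-D^+D)\,u_s(\zeta),\tag{4}$$

where $\lambda>0$ and $u_s:Z\to\mathbb R^m$. The closed loop is

$$\dot e=-\lambda e,\qquad \dot\zeta=X(\zeta)+\Delta(\zeta,e),\qquad X=X_0+\sum_i u_{s,i}V_i.\tag{5}$$

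Here $X_0$ is smooth and independent of $\lambda$ and $u_s$. The field $\Delta$ is vertical and vanishes at $e=0$. Zeroing the error is thus elementary. The difficulty is to choose $u_s$ so that trajectories on $Z$ converge to one another.

Assume $d\ge2$ until Section III-D, and rescale time so that $\sigma_1=2\pi$. The phase returns to $Y=\{\theta_1=0\}$ at unit intervals. Its return map $R$ is a translation, and every positive power of $R$ is uniquely ergodic. We design $u_s$ through the return maps $Z_y\to Z_{Ry}$, $y\in Y$.

### B. Regulator Design

We first work in a general setting. Let $M\to Y$ be a smooth bundle whose fibers $M_y$ are compact submanifolds of a Euclidean space, possibly with boundary. Let $m_y$ be normalized volume on $M_y$.

Let $F_y^w:M_y\to M_{Ry}$ be a jointly continuous family of maps with parameter $w\in Q=[-1,1]^\nu$. Suppose that, for some $C_0\ge1$,

$$\operatorname{Leb}\{w\in Q:F_y^w(x)\in A\}\le C_0\,m_{Ry}(A)\tag{6}$$

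for all $y$, all $x\in M_y$ and all Borel sets $A$.

We shall make $w$ a random function of $y$. For $j\ge0$, put

$$\delta_j=\min_{t\in\{1,\dots,2^j\}}\operatorname{dist}(t\sigma_2/\sigma_1,\mathbb Z)>0.$$

The ratio $\sigma_2/\sigma_1$ is a *Brjuno number* if

$$\sum_j2^{-j}\log(1/\delta_j)<\infty.\tag{7}$$

This holds for every Diophantine ratio, hence for almost every ratio. Under (7), choose nonnegative $r_j\to\infty$ so slowly that $\sum_j2^{-j}r_j\log(1/\delta_j)<\infty$. Otherwise take $r_j=0$. In both cases set $\epsilon_j=2^{-j}\delta_j^{r_j}/6$, so that

$$\sum_j2^{-j}\log(1/\epsilon_j)<\infty.\tag{8}$$

Divide the $\theta_2$-circle into $\lceil4/\delta_j\rceil$ equal arcs. Let $\beta_{j,i}:Y\to[0,1]$ be a smooth function of $\theta_2$ that equals one on arc $i$ and is supported in that arc and its two neighbors. Choose it with derivatives of order $r$ bounded by $C_r\delta_j^{-r}$. Its support is shorter than $2\pi\delta_j$, so it cannot contain both $y$ and $R^ty$ when $0<|t|\le2^j$.

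With independent $\xi_{j,i}$ uniformly distributed on $Q$, define

$$w(y)=\sum_{j\ge0}\epsilon_j\sum_i\beta_{j,i}(y)\,\xi_{j,i}.\tag{9}$$

Every realization is a continuous map into $Q$, and it is smooth under (7). The coefficients are drawn once, so the resulting system

$$\mathsf F(y,x)=\big(Ry,F_y^{w(y)}(x)\big)$$

is deterministic.

Given $\mathcal B\subset M$, let $N_T(y,x)$ count the integers $0\le t<T$ with $\mathsf F^t(y,x)\in\mathcal B$. Call $(y,x)$ *$\eta$-sparse* if $\limsup_TN_T/T\le\eta$.

**Lemma 1.** Given $\sigma$, $\nu$, $C_0$ and $\eta\in(0,1)$, there is $\mu>0$ with the following property. Take any family satisfying (6), and any Borel set $\mathcal B$ with $m_y(\mathcal B\cap M_y)\le\mu$ for all $y$. Then, with probability at least $1-\eta$, almost every point of $M$ is $\eta$-sparse.

It is essential that $\mu$ does not depend on the Lipschitz constants of the maps.

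*Proof.* Set

$$a_j=\log(C_0\epsilon_j^{-\nu}),\qquad A=\frac1\eta\sum_j2^{-j-1}(a_j+2),\qquad \ell=\frac{2(A+1)}\eta,\qquad \mu=e^{-\ell}.$$

The number $A$ is finite by (8). Define

$$I_T(y)=\int e^{\ell N_T(y,x)}\,dm_y(x).$$

Then $I_T\ge1$ and $I_1\le1+\mu e^\ell=2$.

*Step 1: joining two blocks.* Fix $y$ and $T=2^j$. Choose $i$ with $\beta_{j,i}(R^{T-1}y)=1$, and condition on every coefficient except $\xi=\xi_{j,i}$. Among the values $w(R^ty)$, $0\le t<2T$, only the one with $t=T-1$ depends on $\xi$. Hence $N_T(y,\cdot)$, $N_T(R^Ty,\cdot)$ and $\mathsf F^{T-1}(y,\cdot)$ do not depend on $\xi$.

The value $w(R^{T-1}y)$ is uniform on a subcube of $Q$ of side $2\epsilon_j$. By (6), for each $x$ the law of $\mathsf F^T(y,x)$ is at most $e^{a_j}m_{R^Ty}$. Since $N_{2T}=N_T+N_T\circ\mathsf F^T$, Fubini's theorem gives

$$\mathbb E_\xi I_{2T}(y)\le e^{a_j}I_T(y)\,I_T(R^Ty).$$

Define

$$E_j(y)=\log^+\frac{I_{2T}(y)}{I_T(y)\,I_T(R^Ty)}.$$

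Markov's inequality gives $\mathbb P(E_j(y)>a_j+s)\le e^{-s}$ for $s\ge0$. Therefore $\mathbb E\,E_j(y)^2\le(a_j+2)^2$, and so $\mathbb E\|E_j\|_{L^2(Y)}\le a_j+2$. By Markov's inequality again, with probability at least $1-\eta$,

$$\sum_j2^{-j-1}\|E_j\|_{L^2(Y)}\le A.\tag{10}$$

Fix such a realization.

*Step 2: summing over scales.* Repeatedly halving a block of length $2^J$ gives

$$\frac{\log I_{2^J}(y)}{2^J}\le\log2+\sum_{j<J}2^{-j-1}\left[\frac1{2^{J-j-1}}\sum_{i<2^{J-j-1}}E_j\big(R^{i2^{j+1}}y\big)\right].$$

The bracket is an ergodic average for $R^{2^{j+1}}$. For almost every $y$, it tends to $\int E_j$ as $J\to\infty$.

The bracket is also bounded by the ergodic maximal function $E_j^*$, which satisfies $\|E_j^*\|_2\le2\|E_j\|_2$ [15]. By (10), $\sum_j2^{-j-1}E_j^*(y)$ is finite almost everywhere. Dominated convergence for the series yields

$$\limsup_J2^{-J}\log I_{2^J}(y)\le A+\log2\quad\text{for almost every }y.$$

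*Step 3: counting visits.* For such $y$, the numbers

$$m_y\{x:\ell N_{2^J}(y,x)>(A+1)2^J\}\le e^{-(A+1)2^J}I_{2^J}(y)$$

are summable, because $\log2<1$. By the Borel–Cantelli lemma, almost every $x$ satisfies $N_{2^J}\le\eta\,2^{J-1}$ for all large $J$. For $2^{J-1}<T\le2^J$ this gives $N_T\le\eta T$. ∎

The next lemma turns rare visits into convergence.

**Lemma 2.** Let $a,b,\tau>0$ and $3\eta(a+b)\le a/2$. Let $\mathcal B\subset M$ be open, and let $Y'\subset Y$ have measure at least $1-\eta$. Suppose that, for all $w\in Q$,

$$\operatorname{Lip}F_y^w\le e^{b\tau}\quad(y\in Y),\qquad \operatorname{Lip}\big(F_y^w|_{M_y\setminus\mathcal B}\big)\le e^{-a\tau}\quad(y\in Y').\tag{11}$$

If almost every point is $\eta$-sparse, there is a measurable choice $\mathbf x(y)\in M_y$ whose graph is $\mathsf F$-invariant almost everywhere. For almost every $(y,x)$, the orbit $(R^Ty,x_T)$ satisfies

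$$\limsup_T\frac1T\log\|x_T-\mathbf x(R^Ty)\|\le-\frac{a\tau}2.$$

*Proof.* For almost every $y$, the base orbit lies outside $Y'$ with frequency at most $\eta$. Take two sparse points over such a $y$. The second bound in (11) applies to their orbits except on a set of times of upper density at most $3\eta$. Hence

$$\limsup_T\frac1T\log\|x_T-x_T'\|\le-a\tau+3\eta(a+b)\tau\le-\frac{a\tau}2.\tag{12}$$

Take a weak limit of the empirical measures of one sparse orbit. It is invariant, and it gives mass at most $\eta$ to the open set $\mathcal B$. Some ergodic component $\rho$ also has $\rho(\mathcal B)\le\eta$. By Birkhoff's theorem, $\rho$-almost every point is sparse.

The measure $\rho$ projects to Lebesgue measure on $Y$, by unique ergodicity. Since $R$ is invertible, $F_y^{w(y)}$ carries the conditional measure $\rho_y$ to $\rho_{Ry}$. Put

$$s(y)=\iint\|x-x'\|\,d\rho_y(x)\,d\rho_y(x').$$

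By (12) and bounded convergence, $s(R^Ty)\to0$ almost everywhere. Since $\int s\circ R^T=\int s$, it follows that $s=0$ almost everywhere. Thus $\rho_y$ is a point mass at some $\mathbf x(y)$. These points form an invariant graph and are sparse, so (12) completes the proof. ∎

It remains to produce such maps with the spare inputs. Now take $M_y=Z_y$.

**Lemma 3.** Under Assumptions 1 and 2 there are $a,b,\nu,C_0$ with the following property. For all $\eta,\mu>0$, there are an open set $\mathcal B$ with fiber measures at most $\mu$ and a set $Y'$ of measure at least $1-\eta$ such that, for every large $\tau$, some family of spare inputs $u_s^w$ has return maps satisfying (6) and (11). The family is smooth in $(\zeta,w)$ and vanishes near $M$. The bounds in (11) hold with their right sides halved.

*Proof. Step 1: realizable maps.* Let $\Phi^t$ be the flow of $X_0$. Every point of $Z$ is uniquely $\Phi^t(\zeta)$ with $0\le t<1$ and $\zeta\in M$. In these coordinates $X_0=\partial_t$, and $V_i$ becomes a vertical field $V_i^t$ on $M$, smooth in $t$.

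Let $\mathcal G$ be the group of maps

$$H=\exp(c_qV_{i_q})\circ\dots\circ\exp(c_1V_{i_1}),\qquad c_l\in C^\infty(M).$$

Choose smooth bumps $\psi_1,\dots,\psi_q$ of integral one, with consecutive disjoint supports in $(0,1)$. For $0<\kappa<1$, apply $\kappa^{-1}\psi_l(t/\kappa)c_l(\zeta)$ to spare input $i_l$. In the time variable $s=t/\kappa$, the dynamics are

$$\frac{d\zeta}{ds}=\sum_l\psi_l(s)\,c_l(\zeta)\,V_{i_l}^{\kappa s}(\zeta).$$

As $\kappa\to0$, the return map therefore tends to $\Phi^1\circ H$ in $C^1$. The convergence is joint in any compact parameter on which the $c_l$ depend smoothly.

*Step 2: the size of $\mathcal G$.* This step follows the orbit-theorem argument used in [16]. The distribution spanned by the fields $H_*V_i$, $H\in\mathcal G$, is $\mathcal G$-invariant. If a field $W$ takes values in it, so do $\exp(tV_i)_*W$ and its derivative in $t$. The distribution therefore contains all iterated brackets.

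By Assumption 2 and compactness, finitely many fields $W_1,\dots,W_\nu$ of the form $H_*V_i$ span all vertical tangent spaces. For every smooth $c$,

$$\exp(cH_*V_i)=H\circ\exp\big((c\circ H)V_i\big)\circ H^{-1}\in\mathcal G.$$

Every smooth vertical field is a combination of the $W_l$ with smooth coefficients. By the Lie–Trotter product formula, its time-one map is a $C^1$ limit of elements of $\mathcal G$.

*Step 3: the parameter.* Fix a small $c>0$ and put

$$K^w=\exp(cw_\nu W_\nu)\circ\dots\circ\exp(cw_1W_1).$$

The maps $w\mapsto\Phi^1K^w(\zeta)$, $\zeta\in M$, form a compact family of submersions from $Q$ to the corresponding fibers.

Locally, each becomes a bi-Lipschitz chart after some coordinates of $w$ are appended. By compactness, the number of charts and their constants are uniform. They remain valid under small $C^1$ perturbations. Change of variables then gives one constant $C_0$ for which (6) holds throughout a $C^1$ neighborhood of this family.

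*Step 4: contraction.* A connected closed manifold has a Morse function with exactly one local minimum [17]. Take such a function on the typical fiber, and consider its negative gradient flow. The basin of the minimum has full measure, since its complement consists of finitely many stable manifolds of positive codimension.

There are $a,b>0$ such that the time-$\tau$ map has Lipschitz constant at most $Ce^{b\tau/2}$, while its restriction to any compact subset $\mathcal C$ of the basin has Lipschitz constant at most $C_{\mathcal C}e^{-2a\tau}$. The second bound holds because $\mathcal C$ enters a uniformly contracting neighborhood of the minimum in finite time.

Trivialize the pullback of $M$ over the closed cube $[0,2\pi]^{d-1}$. Its interior $O$ has full measure in $Y$. Choose a compact $Y'\subset O$ of measure at least $1-\eta$, and a smooth cutoff $\chi:Y\to[0,1]$ supported in $O$ and equal to one on $Y'$.

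Let $\mathcal B$ consist of the points over $O$ whose fiber coordinate lies outside $\mathcal C$. This set is open, and its fiber measures are at most $\mu$ when $\mathcal C$ is large enough.

Let $G$ be the time-$\tau$ map of $\chi(y)$ times the negative gradient field, extended by zero outside $O$. For large $\tau$, the maps $\Phi^1\circ K^w\circ G$ satisfy (11) with the right sides divided by four.

By Steps 1 and 2, these maps can be approximated arbitrarily well by actual return maps, in $C^1$ jointly in $(\zeta,w)$. Step 3 then gives (6), with $C_0$ independent of $\tau$. Intrinsic and Euclidean distances on the fibers are uniformly comparable, so a $C^1$-small difference has a small Lipschitz constant. This gives (11) with the right sides halved. ∎

### C. Stability and Regulation Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, let $d\ge2$, and let $\gamma>0$. There is a feedback (4) on $\mathcal N_0$, continuous together with all its $x$-derivatives and smooth under (7), with the following properties.

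1. Every solution starting in $\mathcal N_0$ is bounded, has bounded input, and satisfies $\|e(t)\|\le e^{-\gamma t}\|e(0)\|$.
2. The regulator equations have a measurable solution $(\mathbf x,\mathbf u)$ such that, for almost every initial condition in $\mathcal N_0$,
$$\limsup_{t\to\infty}\frac1t\log\|x(t)-\mathbf x(\theta(t))\|\le-\gamma.$$
3. For almost every initial phase, the steady state and its input are Besicovitch almost periodic. Their frequencies are integer combinations of the $\sigma_i$, and Parseval's identity holds.

*Proof.* Take $a,b,\nu,C_0$ from Lemma 3. Choose $\eta$ as in Lemma 2, and then $\mu$ from Lemma 1. Apply Lemma 3 with $\tau$ so large that $a\tau/2\ge\gamma$. Fix a realization of (9) for which the conclusion of Lemma 1 holds.

At the phase $\theta=y+\sigma t$, with $y\in Y$ and $0\le t<1$, use $u_s=u_s^{w(y)}$. This is a static feedback. It has the stated regularity because $u_s^w$ vanishes near $M$. The return map of $X$ is $\mathsf F$.

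Extend the graph given by Lemma 2 along the flow of $X$, and let $\mathbf u$ be the value of the feedback on it. This is a measurable solution of (2). For almost every $\theta_0$, it attracts almost every point of $Z_{\theta_0}$ at rate at least $\gamma$. Statement 3 follows from Section II-A.

We now pass from $Z$ to $\mathcal N_0$. Fix such a $\theta_0$ and any $e(0)$ with $\|e(0)\|<\varepsilon$. Let $\varphi_t:Z_{\theta_0}\to Z_{\theta_0+\sigma t}$ be the flow of $X$. By compactness, the first two derivatives of $\varphi_t$ and $\varphi_t^{-1}$ are bounded by $Ce^{ct}$, where $c>0$ depends only on $X$. Choose $\lambda=3c+\gamma$. Statement 1 follows from (5) and Assumption 1.

In (5), the field $\Delta(\cdot,e(t))$ has $C^1$ norm $O(e^{-\lambda t})$ along the fibers. Hence $\varphi_t^{-1}(\zeta(t))$ solves an equation on $Z_{\theta_0}$ whose vector field has $C^1$ norm $O(e^{(2c-\lambda)t})$.

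This bound is integrable. By Grönwall's inequality, the solution maps of that equation are uniformly bi-Lipschitz. They converge to a bi-Lipschitz map $\mathcal A$, with error $O(e^{(2c-\lambda)t})$. Applying $\varphi_t$ gives

$$\big\|\zeta(t)-\varphi_t\big(\mathcal A\zeta(0)\big)\big\|=O(e^{-\gamma t}).$$

The preimage of a null set under $\mathcal A$ is null. Thus $\zeta(t)$ converges to the steady state at rate at least $\gamma$ for almost every $\zeta(0)$. Finally, $(\theta(t),x(t))$ is within $O(e^{-\lambda t})$ of $\zeta(t)$. Fubini's theorem in the coordinates (3) gives statement 2. ∎

The estimates (6) and (11) survive small changes of the plant. This matters when the model comes from noisy data.

**Corollary 1.** Under the hypotheses of Theorem 1, let $\delta\in(0,1)$. There are a neighborhood $\mathcal U$ of $Z$, a $C^1$ neighborhood of $(f,g)$, and one random feedback of the same regularity such that the following holds for each plant in that neighborhood.

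Every solution starting in $\mathcal U$ satisfies $\|e(t)\|\le\delta$ for $t\ge0$. With probability at least $1-\delta$, almost every such solution converges exponentially to $\mathbf x(\theta(t))$, where $\mathbf x$ is bounded and measurable and depends on the plant and the draw.

*Proof.* Add a term to (4) so that, during each passage $0\le t<1$, the nominal error obeys

$$\dot e=-\lambda e+\epsilon\,\psi(t)w',\qquad w'\in[-1,1]^p.$$

Here $\psi\ge0$ is a bump in $(0,1)$ with $\int_0^1e^{-\lambda(1-t)}\psi(t)\,dt=1/(4\sqrt p)$. Take $e^{-\lambda}\le e^{-a\tau}/2$.

Put $\tilde e=e/\epsilon$, and use the fibers $Z_y\times\{\|\tilde e\|\le1\}$. As $\epsilon\to0$, the return maps converge in $C^1$, jointly with their parameters, to

$$(x,\tilde e)\longmapsto\Big(F_y^w(x),\ e^{-\lambda}\tilde e+\frac{w'}{4\sqrt p}\Big).$$

The limit maps take values in $\{\|\tilde e\|\le3/4\}$. They satisfy (11) with halved right sides, for the product of $\mathcal B$ and the unit ball.

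As functions of $(w,w')$, they can be made arbitrarily $C^1$-close to a compact family of submersions that does not depend on $\tau$ or $\lambda$. Step 3 of Lemma 3 therefore gives (6) with a constant that can be fixed before $\mu$ is chosen.

Take $\eta\le\delta$, and choose $\eta,\mu,\tau$ in the same order as before. Then fix $\epsilon$ small enough that these estimates hold with a margin and $\|e\|\le\delta/2$ between returns. Solutions starting in $\mathcal U=\{\|e\|<\epsilon/2\}$ reach the next return with $\|\tilde e\|\le3/4$.

All these conditions concern one unit of time and have a margin. They persist under sufficiently small $C^1$ changes of $(f,g)$. Draw $(w,w')$ according to (9), and apply Lemmas 1 and 2 to the perturbed return maps. ∎

### D. Limits of Bohr Almost Periodic Steady States

We now show why Theorem 1 needs the weaker notion of almost periodicity. Here $d\ge1$.

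**Theorem 2.** Let Assumption 1 hold, and fix an initial phase $\theta_0$. Consider the following statements.

- (a) Some Bohr almost periodic function $x$ satisfies $\sup_t\|h(\theta_0+\sigma t,x(t))\|<\varepsilon$.
- (b) For some integer $N\ge1$, there is a continuous $s:\mathbb T^d\to\mathbb R^n$ with $h(N\phi,s(\phi))=0$ for all $\phi$.
- (c) The plant has a Bohr almost periodic zero-error trajectory.

Then (c) implies (a), and (a) implies (b). For a fully actuated plant the three statements are equivalent. If (b) fails, every trajectory that converges to a Bohr almost periodic function has $\limsup_{t\to\infty}\|e(t)\|\ge\varepsilon$, whatever the controller.

*Proof.* Clearly (c) implies (a). In (a), uniform approximation lets us assume that $x$ is a trigonometric polynomial, with error at most $\varepsilon'<\varepsilon$.

Extend $\sigma$ to a rationally independent vector $(\sigma,\omega)$ whose rational span contains the frequencies of $x$. With a common denominator $N$, we have $x(t)=P(\sigma t/N,\omega t/N)$ for a continuous function $P$ on a torus. By density,

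$$\|h(\theta_0+N\phi,P(\phi,0))\|\le\varepsilon'\quad\text{for all }\phi.$$

Translate $\phi$ and project to $Z$ using (3). This gives (b).

Given (b), approximate $s$ by a smooth map and project again, so that $s$ is smooth. For a fully actuated plant, $x(t)=s((\theta_0+\sigma t)/N)$ and $u=g^+(\dot x-f)$ give (c).

The last claim follows because the norm of a Bohr almost periodic function has equal supremum and upper limit. ∎

To quantify the obstruction, let $\Sigma_j\subset\mathbb T^d$ be the set of points with at most $j$ nonzero coordinates. A *section* over a set of phases is a continuous choice $s(\theta)\in Z_\theta$. Define

$$k=\min\{j\le d:\ Z\text{ has no section over }\Sigma_j\},$$

with $k=\infty$ if a global section exists. The fibers are connected and $\Sigma_1$ is a wedge of circles, so $k\ge2$. In particular, $k=\infty$ for periodic exosignals.

**Theorem 3.** Let Assumption 1 hold and let $k<\infty$.

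1. There is $c>0$, depending only on $h$ and $\varepsilon$, such that the error $e^*$ of any steady state $\mathbf x(\theta(t))$ with $\operatorname{Lip}\mathbf x\le L$, $L\ge1$, satisfies
$$\mathcal M\{\|e^*\|^2\}\ge cL^{-k}.$$
2. Let the plant be fully actuated, and fix a finite set of frequencies. There is $C$ such that, for every large $L$, some smooth feedback is globally exponentially contractive and has a steady state with $\operatorname{Lip}\mathbf x\le L$. Its error has zero Fourier–Bohr coefficients at the given frequencies, and
$$\mathcal M\{\|e^*\|^2\}\le CL^{-k}.$$

If instead $k=\infty$, a fully actuated plant has a smooth, globally contractive regulator with $e^*=0$.

*Proof.* Time averages equal torus integrals by equidistribution. Choose a smooth cutoff $\chi$ supported in $\mathcal N_0$ and equal to one near $Z$. For $q\in\mathbb R^d$, let $\mathcal T(\theta,x,q)$ be the $x$-component at time one of the solution of

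$$\theta'=q,\qquad x'=-\chi\,h_x^+h_\theta q.$$

This map is smooth and carries $Z_\theta$ to $Z_{\theta+q}$. In particular, no translate of $\Sigma_k$ admits a section.

*Lower bound.* By compactness of $\mathcal N$, the function

$$\phi(\theta)=\min\{\|h(\theta,\mathbf x(\theta))\|,\varepsilon\}$$

is $C_1L$-Lipschitz. It reaches $\varepsilon$ on every translate of $\Sigma_k$, since otherwise (3) would give a section there.

Each translate is a union of $\binom dk$ coordinate $k$-tori. On one of them, $\phi\ge\varepsilon/2$ throughout a ball of radius $c_1/L$. The sum of the integrals of $\phi^2$ over these tori is therefore at least $c_2L^{-k}$. Averaging over translations gives $\binom dk\int\phi^2\ge c_2L^{-k}$.

*Upper bound.* Take a section over $\Sigma_{k-1}$. Extend it continuously to $\mathbb T^d$, approximate it smoothly, and project to $Z$ near $\Sigma_{k-1}$. After a cutoff, this gives a smooth $s:\mathbb T^d\to\mathbb R^n$ that is a section over $\Sigma_{k-1}$.

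Choose a smooth $2\pi$-periodic function $q_L$ with $q_L(t)=t$ for $|t|\le\pi-1/L$, with $|q_L|\le\pi$, and with $|q_L'|=O(L)$. Put $q(\theta)=(q_L(\theta_1),\dots,q_L(\theta_d))$ and

$$\mathbf x(\theta)=\mathcal T\big(\theta-q(\theta),\ s(\theta-q(\theta)),\ q(\theta)\big).$$

This map is smooth, bounded independently of $L$, and $O(L)$-Lipschitz. The point $\theta-q(\theta)$ lies in $\Sigma_{k-1}$ unless at least $k$ coordinates of $\theta$ are within $1/L$ of $\pi$. The error $e_L$ is thus uniformly bounded and vanishes outside a set of measure $O(L^{-k})$.

We next cancel the prescribed frequencies. Only those of the form $j\cdot\sigma$ can have nonzero coefficients. Let $\mathcal P$ be the space of real $\mathbb R^p$-valued trigonometric polynomials with the corresponding modes $\pm j$.

Choose a nonzero smooth $\chi_0\ge0$ supported in the cube $\{|\theta_i|<1\}$. On that cube, $e_L=0$ and $\mathbf x$ is independent of $L$. The form $\int\chi_0\|P\|^2$ is positive definite on $\mathcal P$. Hence there is $P\in\mathcal P$ for which $e_L+\chi_0P$ is orthogonal to $\mathcal P$, and $\|P\|_{C^1}=O(L^{-k})$.

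On the cube, change the $e$-coordinate of $\mathbf x$ in (3) to $\chi_0P$. For large $L$ this is possible. It cancels the prescribed coefficients, adds energy $O(L^{-2k})$, and preserves the $O(L)$ Lipschitz bound.

Finally, the feedback

$$u=g^+\Big(-f+\frac{\partial\mathbf x}{\partial\theta}\sigma-x+\mathbf x\Big)$$

gives $\frac d{dt}(x-\mathbf x)=-(x-\mathbf x)$. Rescaling $L$ by a constant proves statement 2. If $k=\infty$, use the same feedback with a smooth global section. ∎

**Remark 1.** Suppose that the design of [1] certifies contraction with metric $P^{-1}$ and constant $\beta$ on a convex set containing the steady state. Comparing the steady state with its time shifts shows that it is an $L$-Lipschitz function of the phase, with

$$L=\frac2\beta\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}}\ \|E_\xi\|\ \max_\theta\Big\|\frac{\partial v}{\partial\theta}\Big\|,$$

where $E_\xi$ is the closed-loop exosignal matrix. When $k<\infty$, Theorem 3 bounds its residual from below in terms of this $L$, however many frequencies are embedded.

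**Remark 2.** When $k<\infty$, the map $\mathbf x$ of Theorem 1 has no continuous version on any nonempty open set. Otherwise the flow would carry that version to translates covering the torus, and the resulting versions would agree on overlaps and form a global section. The steady state is thus a strange nonchaotic attractor [18].

**Remark 3.** The closest earlier ideas are the following.

- *Discontinuous attracting graphs.* Herman [19] gave matrix cocycles for which topology excludes a continuous invariant direction although a measurable attracting one exists. Multiscale constructions for matrix cocycles and circle maps appear in [20], [21]. Theorem 1 allows any compact connected fiber, any bundle and any $d\ge2$, using only bracket-generating inputs.
- *Random averaging.* Multiscale random functions similar to (9) are used for quasi-periodic Schrödinger operators in [22]. Averaging one variable to factor a moment is an idea from [23]. Lemma 1 applies these ideas to occupation times of nonlinear maps.
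- *Topology.* The absence of continuous inverse kinematics is known [10], [11], and the skeleton arguments in Theorem 3 come from the theory of Sobolev maps [24]. Theorems 2 and 3 derive the consequences for a single almost periodic trajectory and for its residual energy.

## IV. Example

Identify $x\in\mathbb R^4$ with a quaternion and $\mathbb R^3$ with the imaginary quaternions. Let $\sigma_2/\sigma_1=\sqrt2$, and consider

$$\dot x=u,\qquad e=x\mathbf k\bar x-r(\theta),\qquad r=(\sin\theta_1,\ \sin\theta_2,\ \cos\theta_1+\cos\theta_2-1).$$

This plant belongs to the class of [1], with a quadratic dictionary and a five-dimensional exosystem. It is a kinematic model of a quadrotor's thrust vector: $x/\|x\|$ is the attitude, $\|x\|^2$ is the thrust, and $r$ is the demanded force. The demand takes every direction, so the regime is far from the hovering studied in [1].

We have

$$\|r\|^2=1+2(1-\cos\theta_1)(1-\cos\theta_2)\ge1.$$

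The Hopf map $x\mapsto x\mathbf k\bar x$ is proper, and away from zero it is a submersion with circles as fibers. Assumptions 1 and 2 therefore hold for every $\varepsilon<1$.

### A. Regulators with a Bohr Almost Periodic Steady State

The north pole has the single regular preimage $\theta=0$ under $\hat r=r/\|r\|$. Hence $\phi\mapsto\hat r(N\phi)$ has degree $\pm N^2$.

Suppose that $s$ satisfied (b) in Theorem 2. Then $s\mathbf i\bar s$ would be nonzero and orthogonal to $r(N\phi)$. Rotating through this vector would give a homotopy from $\hat r(N\phi)$ to its negative, whose degree has the opposite sign. This is impossible.

Thus (b) fails and $k=2$. Every Bohr almost periodic steady state has peak error at least $1$, and the least residual energy at Lipschitz constant $L$ has order $L^{-2}$. In contrast, if the frequency ratio is rational, each exosignal is periodic and admits an exact contractive regulator.

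### B. The Pseudoinverse Regulator

With $u_s=0$, the feedback (4) zeroes the error. It commutes with the isometries $x\mapsto xe^{\mathbf k\alpha}$, so distinct trajectories in a fiber $Z_\theta$ never approach one another.

In an angle coordinate on the fibers over $Y$, the return map is $(y,\alpha)\mapsto(Ry,\alpha+\vartheta(y))$ with $\vartheta$ smooth. The degree of $\vartheta$ is nonzero. Otherwise we could unwind $\vartheta$ during one passage and obtain a global section.

Furstenberg's theorem states that such a skew product over an irrational rotation is uniquely ergodic whenever $\vartheta$ is Lipschitz and has nonzero degree [25]. It still applies after a constant is added to $\vartheta$. Hence, for every real $\omega$ and every trajectory in $Z$, the curve $x(t)e^{\mathbf k\omega t}$ is an orbit of a uniquely ergodic flow.

By uniqueness, the invariant measure of that flow is rotation invariant, so the curve has mean zero. Using $\pm\omega$, we find that every Fourier–Bohr coefficient of $x$ vanishes. Yet $\|x\|^2=\|r\|\ge1$, so Parseval's identity fails.

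### C. The Regulator of Theorem 1

Since $\sqrt2$ is a Brjuno number, Theorem 1 gives a smooth static feedback with zero steady-state error. Almost every trajectory in $\mathcal N_0$ converges to one steady state, and the Fourier–Bohr series of that steady state carries all its energy. Neither of the preceding kinds of regulator has both properties.

## V. Conclusion

With incommensurate frequencies, requiring a Bohr almost periodic steady state can force a regulation error that no model, data set or internal model removes. Under Assumption 1, we characterized this obstruction for fully actuated plants and found the exact order of its energy cost. Under Assumptions 1 and 2, allowing a null set of exceptional initial conditions restores exact regulation together with a single steady state and Parseval's identity.

The constructions measure the exosignal, fix its amplitudes, and may need large gains. The model tolerance in Corollary 1 is not estimated. Error feedback, direct synthesis from data, higher relative degree, and smoothness without the Brjuno condition are not treated here.
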